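\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,fullpage}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tnorm}[1]{\lVert#1\rVert_{\tau,\infty}}
\newcommand{\snorm}[1]{\lVert#1\rVert_{\sigma,2}}
\newcommand{\Predict}{\textnormal{\textsc{Predict}}}
\newcommand{\Target}{\textnormal{\textsc{Target}}}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\poly}{poly}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Fitted Value Iteration for Combinatorial Optimization without a Contraction Assumption: Algorithms and Lower Bounds}
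\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Value-based reinforcement learning builds heuristics for combinatorial optimization by fitting the optimal value function of a deterministic decision process. Davidovich, Shtern, Wasserkrug and Megiddo bounded the optimality gap of fitted value iteration (FVI), assuming that the projected Bellman map contracts a weighted maximum norm. Their sample bound grows at least quadratically with the number of states. We remove the assumption and the dependence on the number of states, and we determine what this costs. For $K$ features, alphabet $\cA$ and norm weights that decay at rate $\gamma_\tau$, let $p=\ln|\cA|/\ln(1/\gamma_\tau)$. We show that: (1) a deterministic variant of FVI attains a gap no larger than the weighted approximation error with $(K/p)^{(1/2+o(1))p}$ samples, up to polynomial factors, when $1\ll p\ll K$, and the constant $1/2$ is optimal; (2) for the unweighted error and $|\cA|\le K$, the best amplification attainable with polynomially many samples is $K^{\Theta(d)}$, where $d$ is the solution length; and (3) if the features instead approximate the softmax value function at a suitable temperature, the amplification drops to $O(d\sqrt K\ln|\cA|)$ in polynomial time, with a nearly matching lower bound on the cost of lowering the temperature.
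\end{abstract}

\section{Introduction}

In a combinatorial optimization (CO) problem we are given a finite feasible set $\Pi$ and an objective $g$, and we seek
\[
x^*\in\argmax_{x\in\Pi}g(x).
\]
The optimality gap of $x\in\Pi$ is $g(x^*)-g(x)$. Value-based reinforcement learning (RL) writes a solution one letter at a time, guided by a learned estimate of the optimal value function $V^*$ \cite{Khalil,Bengio}. The state space $\cS$ is usually exponentially large, so the estimate is taken from a family with few parameters. If this family contains a good approximation of $V^*$, can we find a good solution, and at what cost?

Davidovich, Shtern, Wasserkrug and Megiddo \cite{DSWM} studied this question for fitted value iteration (FVI). They take a convex family $\cV_\Theta$, a sampling distribution $\sigma$ and the least-squares projection $\Pi^\sigma_\Theta$. Their Assumption~6 states that the projected Bellman map is a contraction, of some modulus $\gamma<1$, in a weighted maximum norm $\tnorm{\cdot}$. Their main theorem \cite[Theorem 4.11]{DSWM} then shows that FVI converges to the fixed point of this map, and it yields a value function $V$ with
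\begin{equation}\label{eq:source}
\tnorm{V-V^*}\le\epsilon+\frac{\Delta}{1-\gamma},\qquad \Delta\triangleq\tnorm{V^*-\Pi^\sigma_\Theta V^*}.
\end{equation}
For solutions of length $d$, their bound on the gap is $2\tau_0(d+1)$ times this error \cite[Theorem 3.13]{DSWM}. The theorem asks for batches of order at least $(c(\sigma,\tau)\epsilon)^{-4}$, where $c(\sigma,\tau)=\min_s\tau(s)\sqrt{\sigma(s)}=O(\tau_0|\cS|^{-1/2})$. The total in \cite[Corollary 4.15]{DSWM} scales as $\epsilon^{-8}$ at best. Assumption~6 is supported there by experiments. In general, a projected Bellman map need not even have a fixed point \cite{dFVR}.

Several other routes to convergence are known. The classical analysis of FVI requires the family to be nearly closed under the Bellman map \cite{MS}. Van der Laan and Kallus \cite{vdLK} avoid this by reweighting the regressions. They need an inequality between the maximum norm and a reference $L^2$ norm and, without entropy regularization, a margin condition. Winnicki et al.\ \cite{Winnicki} and Carvalho, Santos and Melo \cite{Carvalho} show that enough lookahead stabilizes linear approximation. There the regression states or their distribution are supplied in advance, and the required depth depends on them.

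The closest work on deterministic problems is that of Du, Lee, Mahajan and Wang \cite{DLMW}. With $K$ features, they find an optimal policy if every suboptimal action, at every state, loses at least about $\sqrt K$ times the approximation error. TensorPlan \cite{TensorPlan} needs no such action gap. However, its query bound is exponential in the number of actions, it is not known to be computationally efficient, and the error it tolerates scales as the target gap raised to the number of actions. On the negative side, approximation errors can be amplified by roughly $\sqrt K$ \cite{DKWY,LSW}, and with random rewards even exact linearity of $V^*$ does not make planning tractable \cite{WSG}. For entropy-regularized problems, Foster, Mhammedi and Rohatgi \cite{FMR} give a polynomial algorithm when the optimal policy is exactly a linear softmax policy.

\paragraph{Contribution}
Our first contribution removes Assumption~6 and puts no structural condition in its place (Theorem~\ref{thm:main}). The algorithm is deterministic and chooses its own regression states. Its gap is at most $\tau_0\Delta$, so the factors $d+1$ and $1/(1-\gamma)$ both disappear. Its sample complexity does not depend on $|\cS|$, and it is polynomial when the alphabet and the decay rate of the weights are fixed. One additional regression gives \eqref{eq:source} with $1$ in place of $1/(1-\gamma)$ (Corollary~\ref{cor:value}). The exponent in our sample bound is asymptotically optimal (Theorem~\ref{thm:needle}).

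Our second contribution concerns unweighted approximation errors, where the first result loses a factor $K^{O(d)}$ for $|\cA|\le K$. We prove that every algorithm with polynomially many samples loses $K^{\Omega(d)}$ (Theorem~\ref{thm:chain}). We then show that the loss becomes polynomial when the features approximate the softmax value function. For that setting we determine the exponent of the sample complexity, at every level of approximation error, up to a factor $O((\ln K)^{1/3})$ (Theorems~\ref{thm:soft} and~\ref{thm:needle}).

The proofs build on earlier ideas. The recursive growth of a regression set comes from \cite{DLMW}, and the use of lookahead from \cite{Winnicki,Carvalho}. Lemma~\ref{lem:buffer} is an online version of a tensor-power argument of Alon \cite{Alon} and Barvinok \cite{Barvinok}. That crude estimates of a partition function can be sharpened by sampling is due to Sinclair and Jerrum \cite{SJ}; see \cite{Rohatgi} for a recent use with a given value function. Our hard instances adapt those of \cite{DKWY} and \cite{WSG}.

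\paragraph{Overview}
We explain the mechanism in \S\ref{sec:prologue} and fix the model in \S\ref{sec:mdp}. The algorithm appears in \S\ref{sec:states}, its guarantees in \S\ref{sec:look}--\S\ref{sec:soft}, and the lower bounds in \S\ref{sec:lower}. We conclude in \S\ref{sec:summary}. Proofs are collected in Appendix~\ref{app:proofs}.

\subsection{Mathematical Notation}
We write $[n]=\{1,\dots,n\}$, and $uv$ for the concatenation of strings $u$ and $v$. The pseudoinverse of a matrix $G$ is $G^+$. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless a parameter is declared fixed.

\section{Prologue: Correcting the Targets}\label{sec:prologue}

FVI alternates two operations. Regression turns targets at a few states into predictions at many states, and it may multiply the error by an extrapolation factor $\kappa$. A Bellman backup then turns predictions into new targets. Assumption~6 postulates that a full cycle shrinks errors.

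We make the cycle shrink errors by spending effort on both operations. With about $\binom{K+q-1}{q}$ well-chosen regression states per layer, $\kappa$ falls to $O(\sqrt{K/q})$, and these states can be collected as they are encountered. A search below each regression state then produces a target that is more accurate, by a factor of order $\kappa$, than the predictions guiding the search. Balancing the two costs gives the following.

\begin{theorem}[Informal]
Let $p=\ln|\cA|/\ln(1/\gamma_\tau)$, where $\cA$ is the alphabet and $\gamma_\tau$ is the decay rate of the weights, and suppose $1\ll p\ll K$. Up to polynomial factors, $(K/p)^{(1/2+o(1))p}$ samples are necessary and sufficient to obtain a gap within a constant factor of the weighted approximation error.
\end{theorem}

\section{CO as an MDP}\label{sec:mdp}

\subsection{Preliminaries}

Solutions are strings over an alphabet $\cA$ with $|\cA|\ge2$. Building on Karp and Held \cite{KH}, the authors of \cite[\S3]{DSWM} represent a CO problem by a deterministic Markov decision process (MDP) with transition map $\lambda$ and reward $r$. Apart from an absorbing state, which we omit, its states form layers
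\[
\cS=\cS_0\sqcup\dots\sqcup\cS_d,\qquad \cS_0=\{s_e\}.
\]
A letter $a$ is \emph{admissible} at $s\in\cS_l$ if $\lambda(s,a)\in\cS_{l+1}$. Under Assumptions~3--5 of \cite{DSWM}, each state outside $\cS_d$ has an admissible letter, and nothing is lost by taking $\Pi$ to be the admissible strings of length $d$. We use only this layered structure.

Let $R(s,u)$ be the total reward of an admissible string $u$ read from $s$, so that $g(x)=R(s_e,x)$. Call $u$ a \emph{completion} of $s$ if $\lambda(s,u)\in\cS_d$. The optimal value function and the softmax value function at temperature $\rho>0$ are
\[
V^*(s)=\max_u R(s,u),\qquad V^\rho(s)=\rho\ln\sum_u e^{R(s,u)/\rho},
\]
where $u$ ranges over the completions of $s$. Both vanish on $\cS_d$. We put $V^0=V^*$.

As in \cite{DSWM}, weights $\tau_0>\dots>\tau_d>0$ define $\tau(s)=\tau_l$ on $\cS_l$ and $\tnorm{V}=\max_s|V(s)|/\tau(s)$. Set
\[
\gamma_\tau\triangleq\max_{l<d}\frac{\tau_{l+1}}{\tau_l}<1,\qquad p\triangleq\frac{\ln|\cA|}{\ln(1/\gamma_\tau)}.
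\]
Unlike the modulus $\gamma$ of Assumption~6, the number $\gamma_\tau$ depends only on the chosen weights.

\subsection{Approximation Schemes}

An affine approximation scheme consists of the functions
\[
V_\theta(s)=\phi_0(s)+\phi(s)^\top\theta,\qquad\theta\in\R^K.
\]
The bias $\phi_0$ is arbitrary. The features have finite precision: after rescaling, $\phi(s)\in\Z^K$ and $\|\phi(s)\|_\infty\le2^b$ with $b\ge0$. We measure approximation layer by layer:
\begin{equation}\label{eq:errors}
\eps_l(V)\triangleq\min_\theta\max_{s\in\cS_l}|V_\theta(s)-V(s)|,\qquad
\eps_\tau\triangleq\max_{l<d}\frac{\eps_l(V^*)}{\tau_l},\qquad
\bar\eps_\rho\triangleq\max_{l<d}\eps_l(V^\rho).
\end{equation}
For every family $\cV_\Theta$ inside the scheme and every $\sigma$, we have $\eps_\tau\le\Delta$.

\begin{remark}
The families in \cite[Theorem 4.11]{DSWM} are convex and are Lipschitz images of compact subsets of $\R^N$. Lipschitz maps do not increase Hausdorff dimension, so each such family lies in an affine space of dimension $K\le N$. We assume that a basis is given. If its entries are at most $1$ in absolute value and the family has coefficients with $\|\theta\|_1\le\Theta_1$, then rounding to multiples of $2^{-b}$ gives $\eps_\tau\le\Delta+2^{-b}\Theta_1/\tau_d$. Thus an additive accuracy $\epsilon$ enters Theorem~\ref{thm:main} only logarithmically, through $b$.
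\end{remark}

A \emph{query} at $s$ returns the admissible letters, their rewards and successor states, and the values of $\phi_0$ and $\phi$ at $s$ and its successors. This is the information in one FVI sample, and we measure sample complexity in queries. An algorithm may query $s_e$ and any state it has seen or been given.

\section{RL Training}\label{sec:rl}

\subsection{Choosing the Regression States}\label{sec:states}

Fix $q\in[K]$ and let
\begin{equation}\label{eq:params}
\kappa\triangleq7\sqrt{K/q},\qquad D\triangleq\binom{K+q-1}{q}\le\Big(\frac{2eK}{q}\Big)^q,\qquad M\triangleq D\,(3+2\ln D+2qb).
\end{equation}

\begin{definition}
A set $\cR$ of states \emph{covers} $s$ if $\phi(s)=\sum_{s'\in\cR}a_{s'}\phi(s')$ for real coefficients with $\sum_{s'}|a_{s'}|\le\kappa$.
\end{definition}

Algorithm~\ref{alg:fvi} keeps a regression set $\cR_l$ and a parameter $\theta_l$ for each layer $l<d$. Initially $\cR_l=\emptyset$ and $\theta_l=0$. The subroutine $\Target(s)$, specified later, calls $\Predict$ only at layers deeper than that of $s$. The coverage test and the fit are both linear programs.

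\begin{algorithm}[ht]
\caption{FVI with adaptive regression states: $\Predict(s)$ for $s\in\cS_l$}\label{alg:fvi}
\begin{algorithmic}[1]
\If{$l=d$} \State \Return $0$ \EndIf
\If{$\cR_l$ does not cover $s$}
\State $y(s):=\Target(s)$, and add $s$ to $\cR_l$
\State choose $\theta_l\in\argmin_\theta\max_{s'\in\cR_l}|V_\theta(s')-y(s')|$
\EndIf
\State \Return $V_{\theta_l}(s)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:buffer}
For any sequence of calls and any targets, $|\cR_l|\le M$ for every $l$.
\end{lemma}

\begin{lemma}\label{lem:predict}
Let $l<d$. If the targets stored in layer $l$ are within $\xi$ of a function $V$, then the answers of $\Predict$ on $\cS_l$ are within $(2\kappa+1)\eps_l(V)+2\kappa\xi$ of $V$.
\end{lemma}

\subsection{Lookahead Targets}\label{sec:look}

Given $\alpha\in(0,1]$, let $\ell=\lceil\ln(15\kappa/\alpha)/\ln(1/\gamma_\tau)\rceil$. For $s\in\cS_l$ define
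\begin{equation}\label{eq:look}
\Target(s)=\max_u\big\{R(s,u)+\Predict(\lambda(s,u))\big\},
\end{equation}
where $u$ ranges over admissible strings of length $\min\{\ell,d-l\}$. To generate a solution, start at $s_e$, append a maximizer of \eqref{eq:look}, move to the state it reaches, and repeat. The procedure does not need to know the approximation error.

\begin{theorem}\label{thm:main}
For every CO MDP, every affine scheme and every choice of weights, Algorithm~\ref{alg:fvi} with targets \eqref{eq:look} has the following properties.
\begin{enumerate}
\item[(i)] At every state, $|\Target(s)-V^*(s)|\le\alpha\,\eps_\tau\,\tau(s)$.
\item[(ii)] The generated solution is feasible, and its gap is at most $\alpha\,\tau_0\,\eps_\tau$.
\item[(iii)] Generating the solution and evaluating $\Target$ at any $n$ further states takes at most
\begin{equation}\label{eq:queries}
2\,(dM+d+n)\,(105/\alpha)^p\,(K/q)^{p/2}
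\end{equation}
queries, with at most $2|\cA|$ linear programs of size $O(M)\times O(K)$ per query.
\end{enumerate}
For fixed $\alpha$, $n=0$ and $q=\lceil p/\ln(K/p)\rceil$, the bound \eqref{eq:queries} is at most $d(b+1)(K/p)^{(1/2+o(1))p}$ as $p$ and $K/p$ tend to infinity.
\end{theorem}

For fixed $p$ and $\alpha$, the choice $q=1$ gives $O\big(dK^{p/2+1}(b+\ln(2K))\big)$ queries. If answers are cached, no choice of parameters takes more than $|\cS|$ queries.

Theorem~\ref{thm:main} evaluates $V^*$ on request. If a single member of $\cV_\Theta$ is wanted, as in \eqref{eq:source}, one regression suffices. Let $\cV_\Theta$ be a nonempty closed convex subset of the scheme and let $\sigma$ have full support. Let $\mu\ge1$ satisfy $\tau_0\tnorm{f}\le\sqrt\mu\,\snorm{f}$ for all $f$ in the span of the features, where $\snorm f^2=\E_\sigma f^2$. The value $\mu=\tau_0^2/c(\sigma,\tau)^2$ is always valid, but $\mu$ need not grow with $|\cS|$.

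\begin{coro}\label{cor:value}
Let $\alpha,\delta\in(0,1)$. Draw $n\ge112\mu^2\alpha^{-2}\ln(2/\delta)$ states independently from $\sigma$, and compute their targets by Theorem~\ref{thm:main} with $\alpha/(3\sqrt\mu)$ in place of $\alpha$. With probability at least $1-\delta$, the least-squares fit $\hat V\in\cV_\Theta$ to these targets satisfies
\[
\tnorm{\hat V-\Pi^\sigma_\Theta V^*}\le\alpha\Delta,\qquad\text{and hence}\qquad\tnorm{\hat V-V^*}\le(1+\alpha)\Delta.
\]
\end{coro}

We may also choose the weights to suit a budget. For any $p>0$, taking $\tau_l=|\cA|^{-l/p}$ and $\alpha=q=1$ in Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:flat}
\text{gap}\le|\cA|^{d/p}\,\bar\eps_0\qquad\text{with}\qquad O\big(dK(b+\ln(2K))(105\sqrt K)^p\big)\text{ queries}.
\end{equation}
Theorem~\ref{thm:chain} will show that the exponential dependence on $d$ cannot be avoided.

\subsection{Softmax Targets}\label{sec:soft}

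At positive temperature, sampling can reduce the error of a target without any decay in the weights. We use an auxiliary particle filter \cite{PS}, which here is a randomized beam search.

A \emph{particle search} of width $w$ from $s\in\cS_l$, $l<d$, starts with the empty string, of weight $1$, and performs $d-l$ steps. In each step, every current string is extended by every admissible letter. Each resulting candidate $v$ inherits the weight $\omega_v$ of its parent and receives the score
\[
\hat Z_v=\exp\Big(\frac{R(s,v)+\Predict(\lambda(s,v))}{\rho}\Big).
\]
Let $T=\sum_v\omega_v\hat Z_v$, counting candidates with multiplicity. The next $w$ strings are drawn independently with probabilities $\omega_v\hat Z_v/T$, and a draw of $v$ gets weight $T/(w\hat Z_v)$. The search returns its final strings and the estimate $\rho\ln T$ from the last step.

\begin{lemma}\label{lem:particle}
Suppose that every answer of $\Predict$ is within $\eta$ of $V^\rho$; the answers may depend on the past. Let $\zeta\in(0,1]$ and $w\ge32\,d\,e^{2\eta/\rho}/\zeta^2$. With probability at least $3/4$, the estimate is within $\rho\zeta$ of $V^\rho(s)$. If $s=s_e$, then with probability at least $1/2$ some final string has gap at most $\rho\ln(8|\Pi|)$.
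\end{lemma}

We now let $\Target(s)$ be the median of several estimates. The solution is the best string found by several searches from $s_e$. The proof of the next theorem specifies $q$, $w$ and the numbers of repetitions.

\begin{theorem}\label{thm:soft}
Let $\rho>0$, $z\ge\bar\eps_\rho/\rho$ and $\delta\in(0,1)$ be given. With probability at least $1-\delta$, Algorithm~\ref{alg:fvi} with softmax targets finds a solution with gap at most $\rho\ln(8|\Pi|)$. It makes at most
\[
\poly\big(d,K,b,\ln(1/\delta)\big)\cdot\exp\Big(O\big(z+(z^2K\ln(2eK))^{1/3}\big)\Big)
\]
queries, with at most $2|\cA|$ linear programs of size $O(M)\times O(K)$ per query. In particular, if $\bar\eps_\rho\le\eps$ at $\rho=\sqrt K\eps$, the gap is $O(d\sqrt K\,\eps\ln|\cA|)$ and the cost is polynomial.
\end{theorem}

The hypothesis concerns $V^\rho$, and it does not follow from a bound on the error for $V^*$. The cost does not depend on the size of the rewards.

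\subsection{Lower Bounds}\label{sec:lower}

The following bounds apply to all randomized algorithms, with unlimited computation between queries. The first shows that the exponent of Theorem~\ref{thm:main} is sharp and that of Theorem~\ref{thm:soft} is nearly so.

\begin{theorem}\label{thm:needle}
Consider an algorithm that makes at most $Q$ queries.
\begin{enumerate}
\item[(i)] Fix $\cA$, $\gamma_\tau\in(0,1)$, $C\ge1$ and $K\ge ep$, and let $\tau_l=\gamma_\tau^l$. Suppose that the algorithm attains gap at most $C\tau_0\eps_\tau$ with probability at least $1/2$ on every problem with $b=0$ and $d\le1+p\ln(K/p)$. Then
\[
Q\ge\frac1{2|\cA|}\Big(\frac{K}{4C^2p\ln(K/p)}\Big)^{p/2}-1.
\]
\item[(ii)] Fix $\rho,z>0$ and $K$, and let $h=\lfloor\frac14\max\{z,(z^2K)^{1/3}\}\rfloor$. Suppose that the algorithm attains gap at most $\rho\ln(8|\Pi|)$ with probability at least $1/2$ on every problem with $|\cA|=2$, $b=0$, $d=h+1$ and $\bar\eps_\rho\le z\rho$. Then $Q\ge2^{h-1}-1$.
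\end{enumerate}
\end{theorem}

These bounds use the layerwise errors \eqref{eq:errors}, as the upper bounds do. To use one parameter vector for all layers, give each layer its own block of features. For fixed $\cA$, $\gamma_\tau$ and $C$ this multiplies $K$ by $O(\ln K)$, so part (i) still gives $K^{p/2-o(1)}$.

Our last result shows that settling for a much larger gap does not remove the difficulty at temperature zero.

\begin{theorem}\label{thm:chain}
For every $\nu\ge2$ there are $d_0$ and $\beta=\Omega(1/(\nu\ln^2\nu))$ such that the following holds for infinitely many $K$ and all $d_0\le d\le K^\nu$. For every algorithm making at most $K^\nu$ queries, there is a problem of depth $d$, with $K$ features, $|\cA|\le K$ and $b=O(d\ln^2K)$, on which the gap is positive and at least
\[
K^{\beta d}\,\min_\theta\|V_\theta-V^*\|_\infty\ \ge\ K^{\beta d}\,\bar\eps_0
\]
with probability at least $1/2$.
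\end{theorem}

When $|\cA|\le K$ and $d,b$ are polynomial in $K$, \eqref{eq:flat} attains the factor $K^{d/p}$ with $K^{p/2+O(1)}$ queries for each fixed $p$. The optimal amplification for a sufficiently large polynomial budget $K^\nu$ is therefore $K^{\Theta(d)}$, and the constant in the exponent is determined up to a factor $O(\ln^2\nu)$.

\section{Summary and Outlook}\label{sec:summary}

Value-based RL for CO does not need a contractive projected Bellman map, provided it may choose its regression states and search for its targets. We determined the cost of doing so for weighted errors, and the amplification that remains for unweighted errors. We also showed that softmax values avoid the exponential amplification. These guarantees concern a modified algorithm. They do not assert that one-step least-squares FVI converges.

Three gaps remain. For fixed $p$, the exponent of $K$ lies between $p/2$ and $p/2+1$. The softmax bounds differ by a factor of order $(\ln K)^{1/3}$ in the exponent. The bounds \eqref{eq:flat} and Theorem~\ref{thm:chain} differ by $\ln^2\nu$ in the exponent. It would also be useful to know which CO problems admit accurate low-dimensional approximations of $V^\rho$.

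\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proofs of Section \ref{sec:states}}

\begin{proof}[Proof of Lemma~\ref{lem:buffer}]
Let $x_1,\dots,x_n$ be the features of the states in $\cR_l$, in order of insertion. A call to $\Target$ at layer $l$ does not change $\cR_l$. Hence $x_t/\kappa$ lies outside the convex hull of $\{0,\pm x_1,\dots,\pm x_{t-1}\}$. By separation, there is $\vartheta_t$ with $|\vartheta_t^\top x_i|\le1$ for $i<t$ and $\vartheta_t^\top x_t>\kappa$.

Let $u_i\in\Z^D$ list the monomials of degree $q$ in $x_i$. There is $f_t\in\R^D$ with $f_t^\top u_i=(\vartheta_t^\top x_i)^q$ for all $i$. Since $49>18e$, \eqref{eq:params} gives
\[
|f_t^\top u_i|\le1\quad(i<t),\qquad (f_t^\top u_t)^2\ge(49K/q)^q\ge9D.
\]
Put $\omega=1+1/D$ and $G_t=\sum_{i\le t}\omega^iu_iu_i^\top$. Let $P_t$ be the product of the nonzero eigenvalues of $G_t$, with $P_0=1$. Let $U_t$ be the span of $u_1,\dots,u_t$.

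Suppose $u_t\in U_{t-1}$. We have $f_t^\top G_{t-1}f_t\le\sum_{i<t}\omega^i\le D\omega^t$. By Cauchy--Schwarz,
\[
9D\le(f_t^\top u_t)^2\le(f_t^\top G_{t-1}f_t)(u_t^\top G_{t-1}^+u_t)\le D\omega^t\,u_t^\top G_{t-1}^+u_t.
\]
The matrix determinant lemma on $U_{t-1}$ then gives $P_t=P_{t-1}(1+\omega^tu_t^\top G_{t-1}^+u_t)\ge9P_{t-1}$.

Suppose $u_t\notin U_{t-1}$. A Schur complement gives $P_t=P_{t-1}\,\omega^t\operatorname{dist}(u_t,U_{t-1})^2$. There are at most $D$ such steps. The product of their squared distances is the Gram determinant of linearly independent integer vectors, so it is at least $1$. Together, the two cases give $P_n\ge9^{n-D}$.

On the other hand, $G_n$ has at most $D$ nonzero eigenvalues, and each is at most
\[
\operatorname{tr}G_n\le D4^{qb}(D+1)\omega^n\le2D^24^{qb}\omega^n.
\]
As $\omega^D\le e$, we obtain $9^{n-D}\le(2D^24^{qb})^De^n$. Taking logarithms and using $\ln9-1>1$ gives $n\le D(\ln18+2\ln D+qb\ln4)\le M$.
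\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:predict}]
Let $\theta^*$ attain $\eps=\eps_l(V)$. Its residuals on $\cR_l$ are at most $\eps+\xi$, so the same holds for the minimizer $\theta_l$. Thus $|\phi(s')^\top(\theta_l-\theta^*)|\le2(\eps+\xi)$ on $\cR_l$. When $\Predict(s)$ returns, $\cR_l$ covers $s$, possibly because $s$ has just been added. Hence $|V_{\theta_l}(s)-V_{\theta^*}(s)|\le2\kappa(\eps+\xi)$. Adding $|V_{\theta^*}(s)-V(s)|\le\eps$ proves the claim.
\end{proof}

\subsection{Proofs of Section \ref{sec:look}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\eta=5\kappa\eps_\tau$. The choice of $\ell$ gives $\gamma_\tau^\ell\le\alpha/(15\kappa)$, so $\eta\gamma_\tau^\ell\le\alpha\eps_\tau/3$.

(i) We show by backward induction on $l$ that targets in layer $l$ have error at most $\alpha\eps_\tau\tau_l/3$, and predictions have error at most $\eta\tau_l$. Both are exact at $l=d$. Let $l<d$. Replacing $\Predict$ by $V^*$ in \eqref{eq:look} gives exactly $V^*(s)$. The target is therefore exact if $l+\ell\ge d$. Otherwise its error is at most $\eta\tau_{l+\ell}\le\alpha\eps_\tau\tau_l/3$. By Lemma~\ref{lem:predict}, predictions in layer $l$ have error at most $(4\kappa+1)\eps_\tau\tau_l\le\eta\tau_l$.

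(ii) Only admissible letters are used, so the solution is feasible. If $u$ is the block chosen at $s\in\cS_l$, its loss $V^*(s)-R(s,u)-V^*(\lambda(s,u))$ is at most $2\eta\tau_{l+\ell}$ when $l+\ell<d$, and is zero otherwise. The losses sum to the gap, which is therefore at most
\[
2\eta\tau_0\sum_{j\ge1}\gamma_\tau^{j\ell}\le\frac{2\alpha\tau_0\eps_\tau}{3(1-1/105)}\le\alpha\tau_0\eps_\tau.
\]

(iii) By Lemma~\ref{lem:buffer}, $\Predict$ calls $\Target$ at most $dM$ times in total. There are at most $d+n$ other calls. Excluding nested calls, each makes at most
\[
\sum_{j<\ell}|\cA|^j\le2|\cA|^{\ell-1}\le2(15\kappa/\alpha)^p
\]
queries. This gives \eqref{eq:queries}. Each query directly causes at most $|\cA|$ calls to $\Predict$, and each of these solves at most two linear programs.

For the last assertion let $L=\ln(K/p)$. Then $q\le1+p/L$ and $K/q\le Le^L$. Hence $\ln D\le(1+p/L)(L+\ln(2eL))=O(p+L)$, and $M\le(b+1)e^{O(p+L)}$. The bound \eqref{eq:queries} is thus at most $d(b+1)\exp\big(\frac p2(L+\ln L)+O(p+L)\big)$. The exponent is $(1/2+o(1))pL$.
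\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:value}]
Let $u(s)$ list the values at $s$ of an $L^2(\sigma)$-orthonormal basis of the feature span. The definition of $\mu$ gives $\|u(s)\|_2\le\sqrt\mu$. Put $P=\Pi^\sigma_\Theta V^*$ and $\xi=V^*-P$, so that $|\xi|\le\tau_0\Delta$. Write $\E_n$ for the sample average and $\|f\|_n^2=\E_nf^2$.

Consider the average of $n$ i.i.d.\ Euclidean vectors of norm at most $a$. Its expected distance from its mean is at most $a/\sqrt n$. By the bounded differences inequality, with probability at least $1-\delta/2$ this distance is at most
\[
\frac a{\sqrt n}\Big(1+\sqrt{2\ln(2/\delta)}\Big)\le a\sqrt{\frac{7\ln(2/\delta)}n}\le\frac{a\alpha}{4\mu}.
\]
Apply this to $uu^\top$, in Frobenius norm, and to $\xi u$. With probability at least $1-\delta$, every $f$ in the span satisfies
\[
\|f\|_n^2\ge\tfrac12\snorm f^2,\qquad|\E_n\xi f-\E_\sigma\xi f|\le\frac{\alpha\tau_0\Delta}{4\sqrt\mu}\snorm f.
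\]
Let $\bar V\in\cV_\Theta$ be the least-squares fit to the exact values of $V^*$ on the sample, and let $f=\bar V-P$. The optimality conditions for projection onto a convex set give $\|f\|_n^2\le\E_n\xi f$ and $\E_\sigma\xi f\le0$. Therefore $\snorm f\le\alpha\tau_0\Delta/(2\sqrt\mu)$, and $\tnorm f\le\alpha\Delta/2$.

Projection onto $\cV_\Theta$ is nonexpansive in $\|\cdot\|_n$. Theorem~\ref{thm:main}(i) and $\eps_\tau\le\Delta$ thus give $\|\hat V-\bar V\|_n\le\alpha\tau_0\Delta/(3\sqrt\mu)$. Consequently $\tnorm{\hat V-\bar V}\le\sqrt2\,\alpha\Delta/3\le\alpha\Delta/2$. Adding the two bounds completes the proof.
\end{proof}

\subsection{Proofs of Section \ref{sec:soft}}

\begin{proof}[Proof of Lemma~\ref{lem:particle}]
For an admissible string $u$ from $s$, let $Z(u)=\sum_xe^{R(s,x)/\rho}$, summed over the completions $x$ of $s$ that begin with $u$. Then $Z(u)=\sum_aZ(ua)$ unless $u$ is itself a completion. Also $Z(v)/\hat Z_v\in[e^{-\eta/\rho},e^{\eta/\rho}]$ for every candidate $v$.

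Let $Y_j$ be the weighted sum of $Z$ over the strings held after $j$ steps. Then $Y_0=e^{V^\rho(s)/\rho}$. The final value $Y$ equals the last $T$, because $\Predict$ is exact on $\cS_d$.

Condition on everything before the draws of step $j+1$, including the scores. Then $Y_{j+1}$ is an average of $w$ independent copies of $TZ(v)/\hat Z_v$. This variable has mean $\sum_v\omega_vZ(v)=Y_j$. Since $T\le e^{\eta/\rho}Y_j$, its second moment is
\[
T\sum_v\omega_v\frac{Z(v)^2}{\hat Z_v}\le e^{2\eta/\rho}Y_j^2.
\]
It follows that $\E Y=Y_0$ and
\[
\operatorname{Var}(Y/Y_0)\le(1+e^{2\eta/\rho}/w)^d-1\le2de^{2\eta/\rho}/w\le\zeta^2/16.
\]
By Chebyshev's inequality, $|Y/Y_0-1|\le\zeta/2$ with probability at least $3/4$. On this event $|\ln(Y/Y_0)|\le\zeta$, which proves the first claim.

Now let $s=s_e$, and call a solution bad if its gap exceeds $\rho\ln(8|\Pi|)$. Define $Z'$, $Y_j'$ and $Y'$ as above, summing over bad solutions only. The same calculation of the mean gives $\E Y'=Y_0'\le e^{g(x^*)/\rho}/8\le Y_0/8$. By Markov's inequality, $Y'<Y_0/2$ with probability at least $3/4$. So $Y'<Y_0/2\le Y$ with probability at least $1/2$, and then some final string is not bad.
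\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:soft}]
Let $\Lambda=\ln(2eK)$ and choose
\[
q=\min\Big\{K,\,1+\big\lfloor(z^2K/\Lambda^2)^{1/3}\big\rfloor\Big\},\qquad
w=\big\lceil32d\kappa^2e^{6\kappa z+4}\big\rceil,\qquad
J=2\big\lceil4\ln(2dM/\delta)\big\rceil+1.
\]
Let $\Target$ return the median of $J$ estimates, and run $\lceil\log_2(2/\delta)\rceil$ searches from $s_e$.

Consider an idealized execution in which any target farther than $\rho/\kappa$ from $V^\rho(s)$ is replaced by $V^\rho(s)$. It coincides with the real execution unless a replacement occurs. By Lemma~\ref{lem:predict}, all its predictions have error at most
\[
(2\kappa+1)z\rho+2\rho\le(3\kappa z+2)\rho.
\]
Thus Lemma~\ref{lem:particle} applies with $\zeta=1/\kappa$ to each search, conditionally on the history at its start.

In one call to $\Target$, the number of inaccurate estimates is stochastically dominated by a binomial variable with parameters $J$ and $1/4$. By Hoeffding's inequality, the median is inaccurate with probability at most $e^{-J/8}\le\delta/(2dM)$. There are at most $M$ calls per layer, so a replacement occurs with probability at most $\delta/2$. The searches from $s_e$ all fail with probability at most $\delta/2$. This proves the guarantee on the gap.

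The number of queries is at most $dw\,(dMJ+\lceil\log_2(2/\delta)\rceil)$. Our choice of $q$ gives
\[
\ln D\le q\Lambda\le\Lambda+(z^2K\Lambda)^{1/3},\qquad z\sqrt{K/q}\le\max\{z,(z^2K\Lambda)^{1/3}\},
\]
which yields the stated bound. Linear programs are counted as in Theorem~\ref{thm:main}. For the special case take $z=K^{-1/2}$ and use $|\Pi|\le|\cA|^d$.
\end{proof}

\subsection{Proofs of Section \ref{sec:lower}}

In both constructions the states are the admissible prefixes themselves. Any such tree with additive rewards is a CO MDP.

\begin{proof}[Proof of Theorem~\ref{thm:needle}]
We use a hidden path with almost orthogonal features, as in \cite{DKWY}. Let $A=|\cA|$ and $h\ge1$. The first $h$ letters are arbitrary. One further letter is forced. It pays $R_0>0$ if the first $h$ letters form a secret string $x^\circ$, and all other rewards are zero. Thus $d=h+1$ and $|\Pi|=A^h$.

Let $a=2\sqrt{h\ln A/K}$. For independent uniform vectors in $\{\pm1\}^K$, an inner product exceeds $aK$ in absolute value with probability at most $2e^{-a^2K/2}=2A^{-2h}$. Each layer has fewer than $A^{2h}/2$ pairs of states. We can therefore fix sign features, independent of $x^\circ$, such that $|\phi(s)^\top\phi(s')|\le aK$ for distinct states in the same layer.

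For $\rho\ge0$ and $l\le h$, set $\phi_0=\rho(h-l)\ln A$ on $\cS_l$. Then $V^\rho-\phi_0$ vanishes on $\cS_l$ except at the prefix $s_l$ of $x^\circ$, where it has some value $\beta_l\in[0,R_0]$. Choosing $\theta=0$ or $\theta=\beta_l\phi(s_l)/K$ shows that
\begin{equation}\label{eq:needle}
\eps_l(V^\rho)\le R_0\min\{1,a\}.
\end{equation}

Choose $x^\circ$ uniformly. Until $x^\circ$ is queried, all answers agree with those of the problem with zero rewards. For fixed random choices, the run on that problem queries or outputs at most $Q+1$ strings of length $h$. So the algorithm attains a gap below $R_0$ with probability at most $(Q+1)/A^h$. Success with probability $1/2$ requires $Q\ge A^h/2-1$.

(i) Let $R_0=1$, $\rho=0$, $L=\ln(K/p)\ge1$, and
\[
t=\frac p2\ln\frac K{4C^2pL}\le\frac{pL}2,\qquad h=\Big\lfloor\frac t{\ln A}\Big\rfloor.
\]
If $h<1$ the claimed bound is negative, so assume $h\ge1$. Then $h\le pL$ and $\gamma_\tau^{-h}=A^{h/p}\le e^{t/p}$. By \eqref{eq:needle},
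\[
(C\tau_0\eps_\tau)^2\le\frac{4C^2t\,e^{2t/p}}K\le\frac12.
\]
The promised gap is therefore below $R_0$. Since $A^h\ge e^t/A$, the bound follows.

(ii) Again assume $h\ge1$. Let $A=2$ and $R_0=\rho(h+4)\ln2$, which exceeds $\rho\ln(8|\Pi|)$ and is at most $3.5\rho h$. By \eqref{eq:needle} and the definition of $h$,
\[
\bar\eps_\rho/\rho\le\min\{3.5h,\ 7h^{3/2}/\sqrt K\}\le z.
\]
Hence $Q\ge2^{h-1}-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
We adapt the phased hypercube walk of \cite{WSG}. Here a letter flips many coordinates at once, the shrinking factor is raised to a high power, and all rewards are deterministic.

\emph{Parameters.} Let $k$ be the least positive multiple of $4$ with $k\ge32(\nu+2)\ln k$, so $k=O(\nu\ln\nu)$. For an integer $m\ge1$ put $n=mk$ and $K=k^{4m}$. Then
\begin{equation}\label{eq:chainparams}
e^{-n/8}\le K^{-\nu-2},\qquad\sum_{j\le4m}\binom nj\le(ek/4)^{4m}\le K.
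\end{equation}
Let $\psi(t)=1-t+t^2/2$ and $G(j)=\psi(j/n)^m$. On $[0,1]$ we have $\psi'\le0$ and $\psi\psi''-(\psi')^2=t-t^2/2\ge0$. So $G$ is positive, decreasing and log-convex on $[0,n]$, which gives
\begin{equation}\label{eq:logconvex}
G(i)\,G(j+t)\le G(i+t)\,G(j)\qquad\text{for }0\le j\le i\le i+t\le n.
\end{equation}
Also $G(0)=1$, $G(n/4)=(25/32)^m\le e^{-m/5}$ and $G(n)=2^{-m}$.

\emph{The reference problem.} A letter is a set $J\subseteq[n]$ with $|J|\le m$. There are at most $K$ letters. Each state carries a triple $(c,x,I)$ with $c\in(0,1]$, a \emph{base point} $x\in\{0,1\}^n$ and $I\subseteq[n]$. The initial triple is $(1,0,\emptyset)$. Admissible letters are disjoint from $I$ and are of two kinds.
\begin{itemize}
\item A letter with $|J|=m$ leads to $(c,x,I\cup J)$.
\item A letter with $|J|<m$ is admissible only if $|I|\ge n/4$. It \emph{closes the phase} and leads to $(c\,G(|I\cup J|),x',\emptyset)$, where $x'$ is $x$ with the coordinates in $I\cup J$ flipped.
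\end{itemize}
An admissible letter always exists, and a phase lasts at most $k+1$ steps. All rewards are zero, and the process stops at depth $d$.

For $x^\circ\in\{0,1\}^n$ let $W=\{i:x_i\ne x_i^\circ\}$ and
\[
f(c,x,I)=c\,G(|I\cup W|)\,G(|I\setminus W|).
\]
Both cardinalities are affine in $x^\circ$, so $f$ is a multilinear polynomial of degree at most $4m$ in $x^\circ$. We take its coefficients as the features, padded with zeros to length $K$ using \eqref{eq:chainparams}, and set $\phi_0=0$. After multiplication by $(2n^2)^{m(d+2)}$, the features are integers of absolute value at most $(10n^2)^{m(d+2)}$. Hence $b=O(d\ln^2K)$.

\emph{The hard problems.} Let the secret $x^\circ$ have at least $n/4$ ones. Call a closing move a \emph{win} if its new base point is at Hamming distance less than $n/4$ from $x^\circ$. Modify the reference problem as follows: a win pays the value of $f$ at the triple it would have reached, and leads instead to a forced chain of states with zero rewards and zero features. Call all other states \emph{live}. Every live state has $|W|\ge n/4$. For a single parameter $\theta^\circ$, proportional to the vector of monomials of $x^\circ$, the function $V_{\theta^\circ}$ equals $f$ on live states and zero elsewhere.

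We claim that at a live state $f$ equals the maximum of $f$ over the successor triples. Write $I'=I\cup J$. A letter with $|J|=m$ gives
\[
c\,G(|I'\cup W|)\,G(|I'\setminus W|)\le f(c,x,I),
\]
with equality if $J\subseteq W$. By \eqref{eq:logconvex}, a closing letter gives
\[
c\,G(|I'|)\,G(|I'\setminus W|+|W\setminus I'|)\le c\,G(|I'\cup W|)\,G(|I'\setminus W|)\le f(c,x,I),
\]
with equality if $J=W\setminus I$. If $|W\setminus I|\ge m$, the first equality case is available. Otherwise $|I|>|W|-m\ge n/4-m$. Both $|I|$ and $n/4$ are multiples of $m$, so $|I|\ge n/4$ and the second equality case is available. This proves the claim.

Thus $V_{\theta^\circ}$ satisfies the Bellman equation at every layer $l<d$. Its distance from $V^*$ is therefore at most its largest value on $\cS_d$. A live state there has closed at least $P=\lfloor d/(k+1)\rfloor$ phases, so
\[
\|V_{\theta^\circ}-V^*\|_\infty\le G(n/4)^P\le e^{-mP/5}.
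\]
Take $d\ge d_0=7(k+1)$. Flipping exactly the ones of $x^\circ$ in the first phase wins at least $G(n)=2^{-m}$. Since $P\ge7$ and $P\ge d/(2(k+1))$,
\[
2^{-m}e^{mP/5}\ge e^{mP/10}\ge K^{\beta d},\qquad\beta\triangleq\frac1{80(k+1)\ln k}=\Omega\Big(\frac1{\nu\ln^2\nu}\Big).
\]
Any solution without a win therefore has a positive gap of the required size.

\emph{Finding a win.} Fix the random choices of the algorithm and run it on the reference problem. The initial state, the query answers and the output path involve at most $1+K^{\nu+1}+d\le3K^{\nu+1}$ base points. For uniform $x^\circ\in\{0,1\}^n$, Hoeffding's inequality shows that each is at distance less than $n/4$ from $x^\circ$ with probability at most $e^{-n/8}$. By \eqref{eq:chainparams}, with probability at least $1-3/K\ge1/2$ none is that close. In this event $x^\circ$ is a valid secret, the run on its problem is identical to the reference run, and the output contains no win. Averaging over the random choices gives one valid secret on which the algorithm finds no win with probability at least $1/2$.
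\end{proof}

\end{document}
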